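\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\N}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmax}{arg\,max}
\title{Nearly Minimax-Optimal Dimension Dependence for\\ Linear MDPs with Adaptive Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}
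\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning in linear Markov decision processes (MDPs) whose initial states may depend on the history. Let $d$ be the feature dimension, $A$ the number of actions, $H$ the horizon, and $T$ the number of episodes. The best known regret has leading term $\widetilde O(d\sqrt{H^3T})$, and the matching lower bound uses exponentially many actions. We determine the dependence on $d$, $A$ and $T$, up to logarithmic factors in $d$ and $T$, for every $A\ge d$ and all large $T$.

We prove an upper bound $\widetilde O\bigl(H^2\sqrt{dT}\min\{d\log A,d^2\}^{1/4}+d^8H^{10}\bigr)$ that does not depend on the number of states. For $T\gtrsim d^5$ we prove a lower bound $\Omega\bigl(H\sqrt{dT}\min\{A,d\log A/\log d,d^2\}^{1/4}\bigr)$. It holds even when the initial states follow a public deterministic rule that has no access to the unknown parameters. Hence, for polynomially large $A\ge d$, the exponent of the dimension is exactly $3/4$. The two bounds differ by a factor $H$, and the algorithm is not computationally efficient. It builds on the repair sequences that T.~Jin recently introduced for linear contextual bandits.
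\end{abstract}

\section{Introduction}
Linear MDPs \cite{yang2019,jin2020} are a basic model of reinforcement learning with function approximation. Rewards and transition probabilities are linear in known features $\phi(s,a)\in\RR^d$, while the state space can be arbitrarily large. The learner plays $T$ episodes of $H$ steps and has $A$ actions at each step. In the protocol of C.~Jin, Yang, Wang and Jordan \cite{jin2020}, an adversary picks the initial state of each episode. This covers a user whose next session depends on how earlier sessions went, or a curriculum that selects tasks from past results.

Two lines of work bear on the role of $d$. The first places \emph{no limit on the number of actions}. LSVI-UCB has regret $\widetilde O(d^{3/2}H^2\sqrt T)$ \cite{jin2020}. Later algorithms reduce the leading term to $\widetilde O(dH^2\sqrt T)$ \cite{zanette2020} and then to $\widetilde O(dH^{3/2}\sqrt T)$ \cite{he2023}. The last rate matches a lower bound of \cite{zhou2021}, whose instances have $2^{\Theta(d)}$ actions.

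The second concerns \emph{bandits with finitely many actions}. If the menus of feature vectors are fixed in advance, the regret is only $\widetilde O(\sqrt{dT})$ \cite{auer2002,chu2011}. For menus that depend on the past, T.~Jin \cite{jin2026} showed that the minimax regret is $\widetilde\Theta(d^{3/4}\sqrt T)$ when $A\ge d$ is polynomial in $d$. His algorithm needs to see the feature vector of every option, and it needs a fixed regression target. An MDP provides neither. Its options are policies, whose expected features depend on unknown transitions, and these transitions have $d$ parameters for every state. To our knowledge, no regret bound sublinear in $d$ was known for linear MDPs with adaptive initial states. This leaves the following question.

\begin{quote}
In a linear MDP with finitely many actions and adaptive initial states, must the regret grow linearly in $d$? If not, what is the right exponent?
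\end{quote}

\begin{table}[t]
\centering\small
\caption{Leading regret terms for linear MDPs with rewards in $[0,1]$ and adaptive initial states.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lcl@{}}
\toprule
Method & Actions & Regret Bound\\
\midrule
LSVI-UCB \cite{jin2020} & any & $\widetilde O(d^{3/2}H^2\sqrt T)$\\
ELEANOR \cite{zanette2020} & any & $\widetilde O(dH^2\sqrt T)$\\
LSVI-UCB++ \cite{he2023} & any & $\widetilde O(dH^{3/2}\sqrt T)$\\
Lower bound \cite{zhou2021} & $2^{\Theta(d)}$ & $\Omega(dH^{3/2}\sqrt T)$\\
\midrule
Theorem~\ref{thm:upper} & any $A$ & $\widetilde O(d^{3/4}H^2\sqrt T\min\{\log A,d\}^{1/4})$\\
Lower bound: Theorem~\ref{thm:lower} & $A\ge d$ & $\Omega(d^{3/4}H\sqrt T\min\{\log A/\log d,d\}^{1/4})$\\
Lower bound: Theorem~\ref{thm:lower} & $2\le A\le d$ & $\Omega(A^{1/4}H\sqrt{dT})$\\
\bottomrule
\end{tabular}
\end{table}

We answer it for all $A\ge d$, once $T$ exceeds a polynomial in $d$ and $H$.
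\begin{enumerate}
\item \textbf{Upper bound (Theorem~\ref{thm:upper}).} We give an algorithm whose regret has leading term $\widetilde O(d^{3/4}H^2\sqrt T\min\{\log A,d\}^{1/4})$. For polynomially many actions, this improves the dependence on the dimension by a factor $d^{1/4}$.
\item \textbf{Lower bound (Theorem~\ref{thm:lower}).} For $A\ge d$, this dependence on $d$, $A$ and $T$ is necessary up to logarithmic factors. The adversary of \cite{jin2026} builds its menus from the unknown parameter. Ours is a known function of the observed history, so the loss comes from adaptivity alone.
\end{enumerate}
Table~\ref{tab} lists the bounds. In our results, $\widetilde O$ hides logarithmic factors in $d,H,T$ but not in $A$.

\section{Problem Setting}
The state space $\cS$ is finite but arbitrarily large, and the action set is $[A]$. The learner knows a feature map $\phi$ with $\|\phi(s,a)\|_2\le1$. For each layer $h\in[H]$ there are unknown $\theta_h\in\RR^d$ and $\mu_h:\cS\to\RR^d$ with
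\[
r_h(s,a)=\phi(s,a)^\top\theta_h\in[0,1],\qquad P_h(s'\mid s,a)=\phi(s,a)^\top\mu_h(s').
\]
Write $\mu_hf:=\sum_{s'}\mu_h(s')f(s')$ and $P_hf:=\phi^\top\mu_hf$. We use the usual normalization $\|\theta_h\|_2\le\sqrt d$ and $\|\mu_hf\|_2\le\sqrt d\,\|f\|_\infty$. Episode $t=1,\ldots,T$ runs as follows.
\begin{enumerate}
\item The environment chooses $s_{t,1}$. It may use the MDP, all earlier episodes, and its own randomness.
\item For $h=1,\ldots,H$, the learner picks $a_{t,h}$ and observes $r_{t,h}=r_h(s_{t,h},a_{t,h})$ and $s_{t,h+1}\sim P_h(\cdot\mid s_{t,h},a_{t,h})$.
\end{enumerate}
Let $V_h^\star$ and $Q_h^\star$ be the optimal value functions. We bound the expectation of the regret
\[
R_T:=\sum_{t=1}^T\Bigl(V_1^\star(s_{t,1})-\sum_{h=1}^Hr_{t,h}\Bigr).
\]
The letters $c$ and $C$ denote positive universal constants.

\section{High Level Ideas}
Both bounds rest on a budget identified in \cite{jin2026}. The squared error of a $d$-dimensional regression, measured in its own design matrix, is about $d$. A prediction that is off by $\alpha$ standard errors uses $\alpha^2$ of it, so there is room for about $d/\alpha^2$ such errors. The lower bound makes these errors occur without knowing where they are. The upper bound lists all the ways in which they could occur.

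\subsection{Lower Bound}
An initial state is a menu of feature vectors, so it suffices to build a bandit problem. Take $A\approx d=m^2$ and split the parameter into $m$ blocks of $m$ coordinates. Each block is a word from a public random codebook of exponential size. The $j$th word has prior probability proportional to $1/j$.

This prior puts mass about $1/m$ on each dyadic range of ranks, and the posterior keeps a similar shape. At any time, a typical block has about $m$ well-separated words of posterior probability at least of order $1/m^2$. The rule orthogonalizes these words and displays them. There are about $m^2$ in total, so with constant probability one of them is true. Its mean is then about $\sqrt m=d^{1/4}$ standard errors above the estimate, and neither the rule nor the learner knows which word it is.

The learner could try to reshape the posterior through its choices. We prevent this by working in cycles. Within a cycle, each menu is projected away from the vectors already played, and forced rounds then complete the design matrix to the identity. The law of the posterior at the end of a cycle is thus the same for every learner.

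\subsection{Upper Bound}
In \cite{jin2026}, an oracle that knows the parameter \emph{repairs} the ridge estimate whenever a displayed action is mispredicted by $\alpha$ standard errors. It needs $\widetilde O(d/\alpha^2)$ repairs, so the possible repair sequences form a small family of experts. A linear-bandit master competes with all of them at cost $\widetilde O(d\sqrt T/\alpha)$, and optimism costs $\widetilde O(\alpha\sqrt{dT})$. The balance is at $\alpha\approx d^{1/4}$. Three obstacles arise in an MDP.

\paragraph{The regression target moves.}
Repairing each value function afresh would multiply the budget. We repair only the regression onto the fixed target $V_{h+1}^\star$. The learner cannot run this regression, but it can list the possible repairs, because they depend only on the design. It remains to show that one vector $u_h$, the error of this regression, is almost the regression error for the value function of \emph{every} plausible policy. For this we call a state known if no policy can reach much uncertainty from it. Samples from known states have tiny variance for $V^\pi-V^\star$. At an unknown state we switch to pure exploration and give the resulting samples a tiny weight. The expected number of switches is polynomial in $d$, $H$ and $\log T$.

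\paragraph{The features of a policy are unknown.}
We compute them in the signed transition model given by least squares. The value of each plausible policy is then a known offset plus a linear function of $u=(u_h)_h$, up to a small misspecification. The squared misspecifications sum to $\widetilde O(\sqrt d)$, which the master can absorb.

\paragraph{The relevant states are not displayed.}
Naming an arbitrary state in a repair would cost $\log|\cS|$ bits. We repair only at states already visited. The signed model cannot distinguish the repaired error from its truncation at $\alpha$ standard errors, since the two agree on those states. The truncated function is uniformly small, so the signed model evaluates it accurately.

\section{Lower Bound}
Define the minimax regret
\[
\mathfrak R_T(d,A,H):=\sup_{\cS,\phi}\ \inf_{\text{learner}}\ \sup_{\text{MDP, environment}}\EE R_T.
\]
A \emph{public start rule} is a deterministic map from the observed history to the next initial state. It is given to the learner and is the same for all MDPs.

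\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $d\ge5$, $A,H\ge2$ and $T\ge Cd^5$. There are a finite state space, a feature map and a public start rule such that every learner has, on some linear MDP,
\[
\EE R_T\ge cH\sqrt{dT}\,\min\Bigl\{A,\ \frac{d\log A}{\log d},\ d^2\Bigr\}^{1/4}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}, and its lemmas are proved in Appendix~\ref{app:lowerlemmas}. For $A\ge d$ the first term in the minimum can be dropped, because $x/\log x$ increases for $x\ge e$.

\section{Algorithm}
Throughout the algorithm and its analysis we divide the rewards by $H$, so that values lie in $[0,1]$. Set
\begin{equation}\label{eq:params}
L=40Hd^2\log T,\quad \Gamma=10d\log T,\quad \beta=10\sqrt L,\quad
\rho=\frac1{8Hd^{1/4}},\quad \sigma=\frac{\rho}{8\sqrt L},\quad \epsilon=\frac{\sigma^2}{64}.
\end{equation}
If $T<\epsilon^{-2}$, the learner plays arbitrarily. Assume from now on that $T\ge\epsilon^{-2}$. Every object below is computed at the start of an episode from the earlier episodes and is then held fixed. We omit the episode index.

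A \emph{grid} vector or matrix has entries in $T^{-3}\mathbb Z\cap[-T^3,T^3]$, and $\rd{\cdot}$ denotes entrywise rounding to the grid. For $T^{-1}I\preceq G\preceq2TI$, put $G^\sharp:=\rd{2G^{-1}}$. Then
\begin{equation}\label{eq:round}
G^{-1}\preceq G^\sharp\preceq4G^{-1},\qquad \|v-\rd v\|_G\le1/T\quad\text{whenever }\|v\|_2\le T^3.
\end{equation}

\subsection{Known States and Surveys}
Each observed transition is labelled either \emph{survey} or \emph{main}. Write $\phi_{i,h}=\phi(s_{i,h},a_{i,h})$. Let $G_h:=I+\sum\phi_{i,h}\phi_{i,h}^\top$, where the sums in this subsection range over survey samples at layer $h$. Put $b_h:=\min\{1,\beta\|\phi\|_{G_h^\sharp}\}$. Starting from $\widetilde V_{H+1}=U_{H+1}=0$, define
\begin{equation}\label{eq:ref}
\begin{aligned}
\widetilde Q_h(s,a)&:=\clip_{[0,1]}\Bigl(\phi(s,a)^\top\bigl\lfloor G_h^{-1}\textstyle\sum\phi_{i,h}(r_{i,h}+\widetilde V_{h+1}(s_{i,h+1}))\bigr\rceil\Bigr),\\
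U_h(s,a)&:=\min\Bigl\{1,\ 2b_h(s,a)+\clip_{[0,1]}\Bigl(\phi(s,a)^\top\bigl\lfloor G_h^{-1}\textstyle\sum\phi_{i,h}U_{h+1}(s_{i,h+1})\bigr\rceil\Bigr)\Bigr\},
\end{aligned}
\end{equation}
with $\widetilde V_h(s):=\max_a\widetilde Q_h(s,a)$ and $U_h(s):=\max_aU_h(s,a)$.

State $s$ is \emph{known} at layer $h$ if $U_h(s)\le\epsilon$. At the first unknown state of an episode the learner starts a \emph{survey}: from then on it plays an action maximizing $U_h(s,\cdot)$. These transitions are survey samples. The earlier ones are main samples.

\subsection{Policies as Arms}
Give weight $\omega_{i,h}=\sigma^2$ to survey samples and weight $1$ to main samples. With sums over all earlier episodes, define
\[
\Lambda_h:=\sigma^2I+\sum\omega_{i,h}\phi_{i,h}\phi_{i,h}^\top,\qquad
\widehat\theta_h:=\Lambda_h^{-1}\sum\omega_{i,h}\phi_{i,h}r_{i,h},\qquad
\widehat\mu_hf:=\Lambda_h^{-1}\sum\omega_{i,h}\phi_{i,h}f(s_{i,h+1}).
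\]
Consider all grid vectors $v_1,\ldots,v_H$ such that $|\phi(s,a)^\top v_h-\widetilde Q_h(s,a)|\le2\epsilon$ for every $h$, every known $s$ and every $a$. Let $\Pi$ be the set of their greedy policies, with ties broken by the smallest index. If there are no such vectors, let $\Pi$ consist of one arbitrary policy.

For $\pi\in\Pi$, let $\phi_h^\pi(s):=\phi(s,\pi_h(s))$ if $s$ is known at layer $h$, and $\phi_h^\pi(s):=0$ otherwise. For payoffs $y=(y_h)_{h\le H}$ with $y_h:\cS\to\RR$, set $J_{H+1}=\widehat J_{H+1}=0$ and
\begin{equation}\label{eq:J}
J_h:=y_h+(\phi_h^\pi)^\top\mu_hJ_{h+1},\qquad \widehat J_h:=y_h+(\phi_h^\pi)^\top\widehat\mu_h\widehat J_{h+1}.
\end{equation}
Write $\cJ^\pi[y]:=J_1(s_{t,1})$ and $\widehat\cJ^\pi[y]:=\widehat J_1(s_{t,1})$. The first is the expected sum of the payoffs up to and including the first unknown state. The second is a linear functional that the learner can compute. It depends on $y_h$ only through its values on the \emph{visited set} $\cS_h$, where $\cS_1:=\{s_{t,1}\}$ and $\cS_h:=\{s_{i,h}:i<t\}$ for $h\ge2$. We use three payoffs.
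\begin{itemize}
\item \textbf{Value.} Let $y_h^\pi(s):=\phi_h^\pi(s)^\top\theta_h+\1\{s\text{ unknown}\}(\widetilde V_h(s)+U_h(s))$ and $V(\pi):=\cJ^\pi[y^\pi]$. Define $\widehat V(\pi)$ in the same way from $\widehat\cJ^\pi$ and $\widehat\theta_h$.
\item \textbf{Width.} Let $w_h^\pi(s):=\|\phi_h^\pi(s)\|_{\Lambda_h^\sharp}$, $W(\pi):=\cJ^\pi[w^\pi]$ and $\widehat W(\pi):=\widehat\cJ^\pi[w^\pi]$.
\item \textbf{Features.} Let $z_h(\pi)\in\RR^d$ be obtained by applying $\widehat\cJ^\pi$, coordinatewise, to the payoff that equals $\phi_h^\pi$ at layer $h$ and zero elsewhere. Let $z(\pi):=(z_h(\pi))_h\in\RR^{dH}$.
\end{itemize}

\subsection{Repairs and the Master}
Set
\[
\alpha:=\min\bigl\{(d\log(3AHT^2))^{1/4},\,2\sqrt\Gamma\bigr\},\qquad M:=H\lfloor\Gamma/\alpha^2\rfloor,\qquad
\eta:=\alpha\sqrt{\frac{\log T}{dT}},\qquad\gamma:=17\eta dH.
\]
The assumption $T\ge\epsilon^{-2}$ gives $\gamma\le1/2$. A \emph{repair} is a tuple $(t,h,i,a,\varsigma)\in[T]\times[H]\times[T]\times[A]\times\{\pm1\}$. Let $\cE$ be the set of sequences of at most $M$ repairs. Each expert $e\in\cE$ keeps offsets $c_{e,h}\in\RR^d$, initially zero. At the start of episode $t$, each of its repairs $(t,h,i,a,\varsigma)$ performs
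\begin{equation}\label{eq:repair}
c_{e,h}\leftarrow c_{e,h}+\varsigma\alpha\,\phi(s_{i,h},a)/\|\phi(s_{i,h},a)\|_{\Lambda_h^{-1}}.
\end{equation}
The repair is ignored if $s_{i,h}$ has not been observed yet or if the feature is zero. Put $o(\pi):=\clip_{[-1,4]}\widehat V(\pi)$ and $B(\pi):=\clip_{[0,1]}(10\alpha\widehat W(\pi))$. Expert $e$ recommends
\begin{equation}\label{eq:rec}
\pi_e\in\argmax_{\pi\in\Pi}\Bigl\{o(\pi)+\sum_hz_h(\pi)^\top\Lambda_h^{-1}c_{e,h}+B(\pi)\Bigr\}.
\end{equation}

\paragraph{The master.}
The experts have weights $\kappa_e$, initially one. Let $p^0$ be the law of $\pi_e$ when $e$ is drawn proportionally to $\kappa_e$. By the Kiefer--Wolfowitz theorem \cite{kw1960}, there is a distribution $\nu$ on $\Pi$ such that $\Sigma_\nu=\EE_\nu zz^\top$ is invertible on the span of the $z(\pi)$ and $z(\pi)^\top\Sigma_\nu^\dagger z(\pi)\le dH$ for all $\pi$. Define
\[
p:=(1-\gamma)p^0+\gamma\nu,\qquad \Sigma:=\EE_pzz^\top,\qquad \lambda(\pi):=z(\pi)^\top\Sigma^\dagger z(\pi).
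\]
The learner draws $\pi_t\sim p$ and follows it until the first unknown state. Let $Y\in[0,3]$ be the reward collected before that state, plus $\widetilde V_h+U_h$ at that state if it exists. Given $\pi_t$, the mean of $Y$ is $V(\pi_t)$. Every policy is then scored by
\begin{equation}\label{eq:score}
\widehat g(\pi):=o(\pi)+3B(\pi)+z(\pi)^\top\Sigma^\dagger z(\pi_t)\bigl(Y-o(\pi_t)\bigr)+17\eta\lambda(\pi).
\end{equation}

\begin{algorithm}[ht]
\caption{Repair-MDP}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\ldots,T$}
\State Observe $s_{t,1}$, compute \eqref{eq:ref}, and apply the repairs \eqref{eq:repair} of every expert
\If{$s_{t,1}$ is unknown}
\State Survey for the whole episode
\Else
\State Compute the recommendations \eqref{eq:rec} and draw $\pi_t\sim p$
\State Follow $\pi_t$ while the state is known, then survey for the remaining steps
\State Set $\kappa_e\leftarrow\kappa_e\exp(\eta\widehat g(\pi_e))$ for every $e\in\cE$, using \eqref{eq:score}
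\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d,A,H\ge2$ and $T\ge3$. For every linear MDP and every adaptive choice of initial states, Algorithm~\ref{alg} satisfies, on the original reward scale,
\[
\EE R_T\le CH^2\sqrt{dT}\,\min\{d\log A,\ d^2\}^{1/4}\log T+Cd^8H^{10}\log^4T.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $A\ge d\ge5$, $H\ge2$ and $T\ge Cd^{15}H^{16}$. Up to logarithmic factors in $d$ and $T$, the ratio of $\mathfrak R_T(d,A,H)$ to $d^{3/4}\sqrt T\min\{\log A,d\}^{1/4}$ lies between $H$ and $H^2$.
\end{corollary}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}, and its lemmas in Appendix~\ref{app:upperlemmas}. The corollary follows from the two theorems. \textbf{Comparison with previous work:} the leading term is smaller than that of ELEANOR \cite{zanette2020} by a factor $(d/\log A)^{1/4}$ when $\log A\le d$. It is smaller than that of LSVI-UCB++ \cite{he2023} when $d\gg H^2\log A$. The latter bound also has a lower-order term of high degree in $d$ and $H$.

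\section{Conclusion and Open Problems}
With adaptive initial states and polynomially many actions $A\ge d$, the minimax regret of linear MDPs scales as $d^{3/4}\sqrt T$ for large $T$. The familiar rate $d\sqrt T$ is reached only when $\log A$ is of order $d$, up to logarithmic factors.

We have not determined the dependence on $H$. For $A<d$, our bounds leave a gap between $A^{1/4}\sqrt{dT}$ and $d^{3/4}\sqrt T$. We also do not know whether the lower-order term can be removed, or whether the rate is attainable in polynomial time.

\appendix
\section{Related Work}
\paragraph{Linear MDPs.}
Besides \cite{he2023}, the rate $d\sqrt{H^3T}$ is attained in \cite{agarwal2023}. Recent work refines the dependence on gaps \cite{zhang2026}, and studies tabular MDPs whose action sets change between episodes \cite{chen2026}. For the different class of linear mixture MDPs, \cite{ayoub2020} asked which of $\sqrt d$ and $d$, if either, is the right dependence.

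\paragraph{Adaptive features.}
SquareCB has regret $\widetilde O(\sqrt{dAT})$ for adaptive menus \cite{foster2020}, and adaptive covariates can widen pointwise confidence intervals by a factor $\sqrt d$ \cite{lattimore2023}. The closest work is \cite{jin2026}. From it we take the repair sequences, their potential argument, the bonus that moves uncertainty to the option actually played, and the product construction for large menus. Listing an oracle's corrections as experts goes back to \cite{bendavid2009}. For an adversary that knows the parameter, the rate in Theorem~\ref{thm:lower} is essentially the bandit lower bound of \cite{jin2026}; what is new is that a public rule suffices. Our posterior weights, a likelihood ratio divided by a rank, resemble the Poisson functional representation \cite{li2018}.

\paragraph{Other tools.}
Known states originate in \cite{e3,rmax} and are used for linear MDPs in \cite{sherman2024}. Our surveys are reward-free value iteration \cite{wang2020}. Splitting a regression target into $V^\star$ and a small remainder follows \cite{azar2017,he2023}, and Lemma~\ref{lem:noise} is in the spirit of the weighted Bernstein bound of \cite{zhou2022}. Estimated policy features appear in \cite{wagenmaker2022}, and \cite{liu2024} runs a linear bandit algorithm over policies. The master is exponential weights with an exploration design \cite{bubeck2012} and a leverage correction \cite{zimmert2022}, as in \cite{jin2026}. We add a misspecification term to its analysis.

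\section{Proof of the Lower Bound}\label{app:lower}
The notation of Appendices~\ref{app:lower} and~\ref{app:lowerlemmas} is independent of the algorithm.

\subsection{Key Technical Lemmas}
A \emph{menu problem} in dimension $n$ consists of a finitely supported prior on $\vartheta\in\RR^n$ and a public measurable rule. The rule maps the history $(a_i,Y_i)_{i<t}$ to vectors $x_{t,1},\ldots,x_{t,A}$ in the unit ball, with repetitions allowed. A learner maps the history to a distribution on $a_t$, and then observes $Y_t\sim\N(x_{t,a_t}^\top\vartheta,1)$. The problem \emph{forces} regret $R$ if every learner has $\EE\sum_{t\le T}\max_a(x_{t,a}-x_{t,a_t})^\top\vartheta\ge R$.

\begin{lemma}\label{lem:menu}
There is a universal integer $m_0$ with the following property. Let $m\ge m_0$ and $r,g\ge1$ be integers with $(m^2+1)^r\le A$. Let $n=grm^2$ and $T\ge Cn^3$. Then some menu problem in dimension $n$, with $\|\vartheta\|_2\le2n/\sqrt T$, forces regret $c\sqrt{rm}\sqrt{nT}$.
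\end{lemma}

\begin{lemma}\label{lem:embed}
Let $d\ge5$. Suppose a menu problem in dimension $n\le d-3$, with $\|\vartheta\|_2\le b\le1/4$, forces regret $R$. Then there are a finite state space, a feature map and a public start rule such that every learner has, on some linear MDP, $\EE R_T\ge\frac{H-1}4(R-1-12b^3T^{3/2})$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $n_0=d-3$ and $\Psi=\min\{A,d\log A/\log d,d^2\}$.

\textbf{Case 1: $\min\{n_0,A-1\}\ge m_0^2$.} Choose
\[
r=\max\Bigl\{1,\Bigl\lfloor\min\Bigl\{\frac{\log A}{\log d},\frac{n_0}{m_0^2}\Bigr\}\Bigr\rfloor\Bigr\},\qquad
m=\Bigl\lfloor\sqrt{\min\{n_0/r,A-1\}}\Bigr\rfloor,\qquad g=\Bigl\lfloor\frac{n_0}{rm^2}\Bigr\rfloor.
\]
Then $m\ge m_0$ and $n_0/2\le grm^2\le n_0$. If $r=1$ we have $m^2+1\le A$, and otherwise $(m^2+1)^r\le d^r\le A$. Also $(rm)^2\ge\frac14\min\{rn_0,A-1\}\ge c\Psi$. Lemma~\ref{lem:menu} gives a menu problem forcing regret $c\Psi^{1/4}\sqrt{dT}$.

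\textbf{Case 2: $\min\{n_0,A-1\}<m_0^2$.} Now $\Psi$ is bounded by a constant. Let $n=n_0$ and $\ell=\lfloor T/n\rfloor$, and let the coordinates of $\vartheta$ be independent and uniform on $\{\pm1/(2\sqrt\ell)\}$. For each $i$, show the $i$th coordinate vector and its negative for $\ell$ rounds. The two signs of $\vartheta_i$ give interaction laws with KL divergence at most $1/2$. By Pinsker's inequality, the learner errs in each of these rounds with probability at least $1/4$. This forces regret $n\sqrt\ell/4\ge c\Psi^{1/4}\sqrt{dT}$.

In both cases apply Lemma~\ref{lem:embed} with $b=2d/\sqrt T$. The loss $1+96d^3$ is at most half of the forced regret when $T\ge Cd^5$.\qed

\section{Proofs of the Lower Bound Lemmas}\label{app:lowerlemmas}
\subsection{The Posterior of One Block}
Let $N=4^m$, and let $\zeta_1,\ldots,\zeta_N$ be independent and uniform on $\{\pm1\}^m$. Independently, draw $J\in[N]$ with $\PP(J=j)\propto1/j$. For some $s\in[0,1]$, observe $y=s\zeta_J+\N(0,sI_m)$. Put $p=1/(72m^2)$. A \emph{list} is a sequence of distinct indices with two properties. Each has posterior probability at least $p$ given $y$ and the codebook. Each of their codewords is at distance at least $\sqrt{m/32}$ from the span of its predecessors. In particular, a list has length at most $m$.

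\begin{lemma}\label{lem:list}
For all large $m$ and all $s\in[0,1]$, the longest list has expected length at least $m/200$.
\end{lemma}
\begin{proof}
Let $\nu_y(\zeta)\propto e^{y^\top\zeta}$ be a distribution on the cube, so that $\nu_0$ is uniform. Let $f=\nu_y/\nu_0\le2^m$. The posterior probability of $j$ is $f(\zeta_j)/(jZ)$, where $Z=\sum_jf(\zeta_j)/j$.

The covariance of $\nu_y$ is diagonal with entries $\cosh^{-2}(y_i)\in[e^{-y_i^2},1]$. The $y_i$ are i.i.d.\ with $\EE y_i^2\le2$, so each entry has mean at least $e^{-2}>1/8$. By Chebyshev's inequality, for large $m$ the trace is at least $m/8$ with probability at least $1/2$. Since $\sum_{j\le N}1/j\le2m$, we also have $\PP(J\ge2^m)\ge(m\log2)/(2m)\ge1/3$. The variables $y$ and $J$ are independent, so both events hold with probability at least $1/6$.

Condition on such $J$ and $y$, and on $\zeta_J$. The other codewords are still independent and uniform. The term $j=J$ of $Z$ is at most $1$, and the other terms have total mean at most $2m$. Hence $Z\le9m$ with probability at least $3/4$.

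Split $[N]\setminus\{J\}$ into residue classes modulo $m'=\lfloor m/16\rfloor$. Reveal the classes in turn, picking at most one index from each. Let $F$ be the span of the codewords picked so far, and let $D=\{\zeta:\operatorname{dist}(\zeta,F)^2\ge m/32\}$. Under $\nu_y$, the squared distance to $F$ has mean at least $m/8-\dim F\ge m/16$ and never exceeds $m$. Thus $\nu_y(D)\ge1/32$.

Say that $j$ in the current class qualifies if $\zeta_j\in D$ and $j\le8mf(\zeta_j)$. As $8m2^m\le N$, the expected number of qualifying indices is at least
\[
\EE_{\zeta\sim\nu_0}\Bigl[\1_D(\zeta)\Bigl(\frac{8mf(\zeta)}{m'}-2\Bigr)\Bigr]\ge128\,\nu_y(D)-2\ge2.
\]
The indices qualify independently, so one does with probability at least $1-e^{-2}$, and we pick the first. For each class, the probability that it yields a pick and that $Z\le9m$ is at least $1-e^{-2}-1/4>1/2$. When $Z\le9m$ the picks form a list. The expected length is therefore at least $m'/12\ge m/200$.
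\end{proof}

\subsection{Proof of Lemma~\ref{lem:menu}}
Let $k=rm^2$, $\ell=\lfloor T/(2n)\rfloor$ and $\tau=\ell^{-1/2}\le2\sqrt{n/T}$. There are $g$ consecutive stages. Each uses its own $k$ coordinates and consists of $\ell$ cycles of at most $2k$ rounds. Any remaining rounds show the zero vector.

The coordinates of a stage form $r$ groups, each containing $m$ blocks of $m$ coordinates. Every block has an independent codebook and index as above, and its part of the parameter is $\tau\zeta_J$. The full parameter has norm $\tau\sqrt n\le2n/\sqrt T$. The rule and the learner both know the codebooks. We bound the regret on average over the codebooks, for learners that may depend on them. It follows that some fixed codebooks force the same regret. From now on fix a stage and let $\vartheta\in\RR^k$ be its parameter.

\paragraph{One cycle.}
At the start of a cycle, the rule computes the posterior mean $\bar\vartheta$ and, in each block, the lexicographically first longest list. Gram--Schmidt turns the lists into orthonormal \emph{marked} vectors. The marked vector $e$ of a listed codeword $\zeta_j$ satisfies $e^\top\zeta_j\ge\sqrt{m/32}$.

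The cycle has $\lfloor c_1k\rfloor$ free rounds, where $c_1$ is a small constant. In a free round, let $P$ project onto the span of $\bar\vartheta$ and the vectors already played in the cycle. Its rank is at most $c_1k$. The menu consists of all vectors
\[
(I-P)\,r^{-1/2}(e^{(1)}+\cdots+e^{(r)}),
\]
where $e^{(i)}$ is zero or a marked vector of group $i$. There are at most $(m^2+1)^r\le A$ of them. The vectors played in the free rounds are orthogonal and have norm at most one, so $\sum xx^\top\preceq I$. The cycle ends with $k$ forced rounds, which show the columns of $(I-\sum xx^\top)^{1/2}$ one at a time. Over the whole cycle, $\sum xx^\top=I$.

\paragraph{The posterior between cycles.}
Let $S=\sum xY$ over a cycle. The Gaussian exponential martingale gives $\EE\exp(v^\top(S-\vartheta))=e^{\|v\|_2^2/2}$ for every $v$, conditionally on the past, the codebooks and the indices. So $S$ is conditionally $\N(\vartheta,I)$. After $i$ cycles, let $y$ be $\tau$ times the sum of these statistics, and let $s=i\tau^2\le1$. Since $\|\vartheta\|_2$ is constant, the likelihood of the history is proportional to $\exp(y^\top\vartheta/\tau)$. Hence the blocks are independent under the posterior, and each is distributed as in Lemma~\ref{lem:list}. The number $K$ of marked vectors satisfies $K\le k$ and $\EE K\ge k/200$.

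\paragraph{A comparator.}
Condition on the start of a cycle. The marked vector of index $j$ \emph{fires} if $j$ is the true index of its block and an independent coin succeeds. Choose the bias of the coin so that the firing probability is exactly $p$. At most one vector fires in a block, and a block fires with probability at most $mp$. A vector $e$ is \emph{selected} if it fires and no other block of its group does. This has probability $p_e\in[p/2,p]$. Put $X=r^{-1/2}\sum_{e\text{ selected}}e$. Then $(I-P)X$ belongs to the menu in every free round.

Let $v_e=\EE[\vartheta-\bar\vartheta\mid e\text{ selected}]$. It has norm at most $2\tau\sqrt m$ on the block of $e$. It has norm at most $2\tau\sqrt m\cdot mp$ on each other block of the group, and it vanishes elsewhere. Therefore
\begin{equation}\label{eq:ve}
\|v_e\|_2\le3\tau\sqrt m,\qquad e^\top v_e\ge\tau\sqrt{m/32}-|e^\top\bar\vartheta|.
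\end{equation}

\paragraph{The regret of a free round.}
If $x$ is played, the regret is at least $((I-P)X-x)^\top\vartheta$, a quantity of absolute value at most $2\tau\sqrt k$. Replace the observations of this cycle by pure noise. The KL divergence between the two experiments is at most $\tau^2k/2$. By Pinsker's inequality, the mean of this quantity changes by at most $2\tau^2k$.

In the pure-noise experiment, $(P,x)$ is independent of $(X,\vartheta)$. Since $(I-P)\bar\vartheta=0$, the term $x^\top\vartheta$ has mean zero. Orthonormality gives $\sum_e|e^\top\bar\vartheta|\le\tau k$ and $\sum_e\|Pe\|_2\le\sqrt{c_1}\,k$. By \eqref{eq:ve}, given $P$, the other term has mean
\[
r^{-1/2}\sum_ep_e\bigl(e^\top v_e-(Pe)^\top v_e\bigr)\ge\frac{p\tau}{\sqrt r}\Bigl(\frac K2\sqrt{m/32}-k-3k\sqrt{c_1m}\Bigr).
\]
Average over the start of the cycle and use $\EE K\ge k/200$ and $pk=r/72$. If $c_1$ is small and $m_0$ is large, the result is at least $c\tau\sqrt{rm}$. For $T\ge Cn^3$, the error $2\tau^2k$ is at most half of this.

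There are $g\ell\lfloor c_1k\rfloor\ge cn\ell$ free rounds, and the other rounds have nonnegative regret. The total is at least $cn\sqrt\ell\sqrt{rm}\ge c\sqrt{rm}\sqrt{nT}$.\qed

\subsection{Proof of Lemma~\ref{lem:embed}}
\paragraph{Making the rule finite.}
Take increasing finite partitions of $\RR$ into intervals, called cells, that refine $\{(-\infty,0],(0,\infty)\}$ and together generate the Borel sets. For each $t$ and each past action sequence, view $x_{t,a}$ as a function of $Y_{<t}$. Let $x'_{t,a}$ be its conditional expectation given the cells of $Y_{<t}$, under the standard Gaussian measure. It lies in the unit ball, and it converges to $x_{t,a}$ in $L^2$ as the partition is refined.

For any learner, $(a_{<t},Y_{<t})$ has density at most $\exp(\sum_i|Y_i|)$ with respect to counting measure times the standard Gaussian measure. By Cauchy--Schwarz, $\EE\sum_t\max_a\|x_{t,a}-x'_{t,a}\|_2\to0$ uniformly over learners. This expectation bounds the KL divergence between the interaction laws of the two rules. The sum inside it bounds, up to a factor $2$, the pathwise change in regret. Regret is bounded, so for a fine enough partition the rule $x'$ forces regret $R-1$.

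\paragraph{Making the observations linear.}
Let $\varphi$ be the standard normal density and let $\psi(y)$ be $y$ clipped to $[-1/(2b),1/(2b)]$. For $|u|\le b$, replace $\N(u,1)$ by the density $\varphi(1+u\psi)\ge\varphi/2$. With $G\sim\N(0,1)$, the KL divergence of the former from the latter is at most the $\chi^2$ divergence, which is at most
\[
2\EE\bigl(e^{uG-u^2/2}-1-u\psi(G)\bigr)^2\le4(e^{u^2}-1-u^2)+4u^2\EE(G-\psi(G))^2\le4b^4+48b^4.
\]
The two interaction laws are therefore within total variation distance $6b^2\sqrt T$. The regret lies in $[0,2bT]$, so its mean changes by at most $12b^3T^{3/2}$.

\paragraph{The MDP.}
There is one state for each history of actions and cells of length less than $T$, and one state for each cell. At a history state, action $a$ has feature $2^{-1/2}(x'_{t,a},1,0,0)$. Positive cells have feature $(0,0,1,0)$ for every action, and the other cells have feature $(0,0,0,1)$. Pad with zeros to dimension $d$. Fix a positive cell $I_+$ and a nonpositive cell $I_-$. For every $h$, let $\theta_h=(0,0,1,0)$, let $\mu_h$ vanish on history states, and for a cell $I$ let
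\[
\mu_h(I)=\Bigl(\sqrt2\,\vartheta\int_I\psi\varphi,\ \ \sqrt2\int_I\varphi,\ \ \1\{I=I_+\},\ \ \1\{I=I_-\}\Bigr).
\]
Then $\|\mu_hf\|_2^2\le(2b^2+4)\|f\|_\infty^2\le d\|f\|_\infty^2$, so this is a linear MDP. The public start rule chooses the state of the current history.

The first transition reveals the cell of $Y_t$, and the later steps reveal nothing more. The return is $(H-1)\1\{Y_t>0\}$. Its mean is affine in $(x'_{t,a_t})^\top\vartheta$, with slope $(H-1)\int_0^\infty\psi\varphi\ge(H-1)(\varphi(0)-\varphi(2))\ge(H-1)/4$. The claimed bound thus holds on average over the prior, and hence for some $\vartheta$.\qed

\section{Proof of the Upper Bound}\label{app:upper}
Rewards are divided by $H$, and $T\ge\epsilon^{-2}$. Write $\xi_h(f):=\mu_hf-\widehat\mu_hf$. Let $v_h^\star:=\theta_h+\mu_hV_{h+1}^\star$, so that $Q_h^\star=\phi^\top v_h^\star$ and $\|v_h^\star\|_2\le2\sqrt d$. The error of the regression onto the optimal value function is
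\[
u_h:=\theta_h-\widehat\theta_h+\xi_h(V_{h+1}^\star),\qquad u:=(u_h)_h.
\]
At a known state $b_h\le\epsilon$, and always $\Lambda_h\succeq\sigma^2G_h$. Hence, for every action at a known state,
\begin{equation}\label{eq:lev}
\|\phi(s,a)\|_{\Lambda_h^{-1}}\le\frac{\epsilon}{\beta\sigma}=\frac{\sigma}{64\beta},\qquad\text{and so}\qquad \|w_h^\pi\|_\infty\le\frac{\sigma}{32\beta}.
\end{equation}
Since $\Lambda_h$ only grows, the first bound also holds for all earlier main samples.

\subsection{Key Technical Lemmas}
We first fix a finite class of functions. A \emph{description} lists, for each layer, two positive definite grid matrices and four grid vectors. The matrices stand for $G_h^\sharp$ and $\Lambda_h^\sharp$. The vectors stand for the two rounded vectors in \eqref{eq:ref}, a policy vector $v_h$, and a test vector $q_h'$. A description determines $\widetilde V_h$, $U_h$, the known states and a greedy policy $\pi$. Together with the true MDP, it determines the functions $J_h$ of \eqref{eq:J} for the following payoffs:
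\begin{enumerate}
\item[(i)] $y^\pi$;
\item[(ii)] $w_k^\pi$ at a single layer $k$, and zero elsewhere;
\item[(iii)] $(\phi_k^\pi)^\top q_k'$ clipped to $[-w_k^\pi,w_k^\pi]$ at a single layer $k$, and zero elsewhere.
\end{enumerate}
Over all descriptions, collect $\widetilde V_h$, $U_h$, the functions $J_h-V_h^\star$ for (i), and the functions $J_h$ for (ii) and (iii). Let $\cF$ consist of those with values in $[-2,2]$. This class is not random. A description has at most $4Hd^2$ entries, each with at most $T^7$ values, so $|\cF|\le T^{28Hd^2+1}$.

\begin{lemma}[Regression error]\label{lem:noise}
With probability at least $1-2T^{-2}$, the following hold in every episode, for every $h$ and every $f\in\cF$.
\begin{enumerate}
\item[(a)] $\|\mu_hf-G_h^{-1}\sum\phi_{i,h}f(s_{i,h+1})\|_{G_h}\le8\sqrt L$, where the sum is over survey samples.
\item[(b)] If $P_h(f^2)(s_{i,h},a_{i,h})\le\sigma^2$ for every earlier main sample at layer $h$, then $\|\xi_h(f)\|_{\Lambda_h}\le\rho$.
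\end{enumerate}
\end{lemma}

Call $q=(q_h)_h$ \emph{admissible} if, for every $h$, we have $\|q_h\|_{\Lambda_h}^2\le\Gamma$ and
\[
|\phi(s,a)^\top q_h|\le\|\phi(s,a)\|_{\Lambda_h^{-1}}\qquad\text{for all }s\in\cS_h,\ a\in[A].
\]
In particular, $q$ is admissible if $\|q_h\|_{\Lambda_h}\le1$ for every $h$.

\begin{lemma}[A good expert]\label{lem:repair}
With probability at least $1-T^{-2}$, there is $e^\star\in\cE$ such that in every episode the vector $\alpha^{-1}(u_h-\Lambda_h^{-1}c_{e^\star,h})_h$ is admissible, and $\|u_h\|_{\Lambda_h}^2\le\Gamma$ for every $h$.
\end{lemma}

An episode is \emph{regular} if, at its start, the conclusions of Lemma~\ref{lem:noise} hold and $\|u_h\|_{\Lambda_h}^2\le\Gamma$ for every $h$. Regularity is determined before $\pi_t$ is drawn.

\begin{lemma}[Surveys]\label{lem:survey}
In a regular episode, $\max_{\pi\in\Pi}V(\pi)\ge V_1^\star(s_{t,1})-1/T$. Moreover, for every $\pi\in\Pi$ and every $h$, the functions $J_h$ of the payoff $y^\pi$ satisfy $\|\xi_h(J_{h+1}-V_{h+1}^\star)\|_{\Lambda_h}\le\rho$. The number $N$ of episodes containing a survey satisfies $\EE N\le36\beta^2H^2\Gamma/\epsilon^2+2$.
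\end{lemma}

\begin{lemma}[Linearization]\label{lem:linear}
In a regular episode, the clipping in $o$ and $B$ is inactive. For every $\pi\in\Pi$ and every admissible $q$,
\[
|\widehat W(\pi)-W(\pi)|\le\tfrac12W(\pi),\qquad |z(\pi)^\top q|\le4W(\pi),\qquad |V(\pi)-\widehat V(\pi)-z(\pi)^\top u|\le4\rho W(\pi).
\]
\end{lemma}

Let $u^\circ:=u$ in regular episodes and $u^\circ:=0$ otherwise. Define
\[
g_t(\pi):=o(\pi)+z(\pi)^\top u^\circ+3B(\pi),\qquad \delta_t(\pi):=V(\pi)-o(\pi)-z(\pi)^\top u^\circ.
\]
In a regular episode, Lemma~\ref{lem:linear} gives $5\alpha W\le B\le15\alpha W$ and $|\delta_t|\le4\rho W\le B$. Consequently
\begin{equation}\label{eq:sandwich}
V+2B\le g_t\le V+4B.
\end{equation}
In every episode $|g_t|\le7$ and $|\delta_t|\le4$. Below, $\sum_t'$ ranges over the episodes whose initial state is known.

\begin{lemma}[The master]\label{lem:master}
Writing $\pi_{t,e}$ for the recommendation of $e$ in episode $t$,
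\[
\EE\max_{e\in\cE}{\sum_t}'\bigl(g_t(\pi_{t,e})-g_t(\pi_t)\bigr)\le\frac{2\log|\cE|+\frac12\EE\sum_t'\delta_t(\pi_t)^2}{\eta}+400\eta dHT.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
If $T<\epsilon^{-2}$, the trivial bound $HT$ is at most the second term of the theorem. Assume $T\ge\epsilon^{-2}$.

\paragraph{Optimism.}
Work on the events of Lemmas~\ref{lem:noise} and~\ref{lem:repair}. By Lemma~\ref{lem:linear}, the prediction $o(\pi)+\sum_hz_h(\pi)^\top\Lambda_h^{-1}c_{e^\star,h}$ differs from $V(\pi)$ by at most $(4\alpha+4\rho)W(\pi)\le B(\pi)$. The rule \eqref{eq:rec} then gives $V(\pi_{e^\star})+2B(\pi_{e^\star})\ge\max_\Pi V$. By \eqref{eq:sandwich} and Lemma~\ref{lem:survey},
\[
V_1^\star(s_{t,1})-V(\pi_t)\le\frac1T+g_t(\pi_{t,e^\star})-g_t(\pi_t)+60\alpha W(\pi_t).
\]
The two events fail with probability at most $3T^{-2}$, and the values and gains are bounded. Also, $Y$ exceeds the return only in an episode with a survey, and then by at most $2$. On the original scale we obtain
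\begin{equation}\label{eq:decomp}
\frac{\EE R_T}{H}\le\EE\max_e{\sum_t}'\bigl(g_t(\pi_{t,e})-g_t(\pi_t)\bigr)+60\alpha\,\EE{\sum_t}'W(\pi_t)+2\EE N+C.
\end{equation}

\paragraph{Widths.}
$W(\pi_t)$ is the conditional mean of $\sum_h\|\phi_{t,h}\|_{\Lambda_h^\sharp}$ over the main samples of episode $t$. At each layer, $\log\det\Lambda_h$ grows in total by at most $d\log(1+T/\sigma^2)\le3d\log T$. By \eqref{eq:round}, \eqref{eq:lev} and $x\le2\log(1+x)$ on $[0,1]$, the squares of these widths sum over $t$ to at most $8\Gamma$ at each layer. Jensen's inequality and Cauchy--Schwarz give
\[
\EE{\sum_t}'W(\pi_t)^2\le8H^2\Gamma,\qquad \EE{\sum_t}'W(\pi_t)\le H\sqrt{8T\Gamma}.
\]
Since $\alpha^2\ge\sqrt d$, it follows that $\EE\sum_t'\delta_t(\pi_t)^2\le128\rho^2H^2\Gamma+C\le C\alpha^2\log T$.

\paragraph{Combining the terms.}
We have $|\cE|\le(3AHT^2)^M$. If $M>0$, then $\alpha^4=d\log(3AHT^2)$. In either case $\log|\cE|\le10H\alpha^2\log T$. By Lemma~\ref{lem:master} and the choice of $\eta$, the first two terms of \eqref{eq:decomp} are at most $CH\alpha\sqrt{dT\log T}$. Here $\alpha\le C\sqrt{\log T}\min\{d\log A,d^2\}^{1/4}$. Finally, \eqref{eq:params} gives $\beta^2H^2\Gamma/\epsilon^2\le CL^3H^6d\,\Gamma\le Cd^8H^9\log^4T$. Multiplying \eqref{eq:decomp} by $H$ proves the theorem.\qed

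\section{Proofs of the Upper Bound Lemmas}\label{app:upperlemmas}
The label of a transition is fixed before its next state is drawn. So the martingale arguments below hold however the initial states are chosen.

\subsection{Proof of Lemma~\ref{lem:noise}}
We prove (b). Fix $h$, $f\in\cF$ and a grid vector $v$, and drop the index $h$. Let $\varepsilon_i=f(s_{i,h+1})-P_hf(s_{i,h},a_{i,h})$ and $X_i=\omega_i(v^\top\phi_i)\varepsilon_i$. Call a sample \emph{eligible} if it is a survey sample, or if $|v^\top\phi_i|\le1/4$ and $P_h(f^2)(s_{i,h},a_{i,h})\le\sigma^2$. Eligibility is decided before the transition. For an eligible sample,
\[
\log\EE[e^{X_i}\mid\text{past}]\le2\sigma^2\omega_i(v^\top\phi_i)^2.
\]
For survey samples this is Hoeffding's lemma, since $\omega_i=\sigma^2$. For main samples it follows from $|X_i|\le1$ and $e^x\le1+x+x^2$.

Apply Ville's inequality, with a union bound over the at most $H|\cF|T^{7d}\le e^LT^{-2}$ triples $(h,f,v)$. With probability at least $1-T^{-2}$, in all episodes and for all triples,
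\begin{equation}\label{eq:ville}
\sum_{i\text{ eligible}}X_i\le2\sigma^2\|v\|_\Lambda^2+L.
\end{equation}

Now suppose $f$ satisfies the hypothesis of (b), and let $S=\sum_i\omega_i\phi_i\varepsilon_i$. If $S\ne0$, take $v$ to be the rounding of $(\sqrt L/\sigma)\Lambda^{-1}S/\|S\|_{\Lambda^{-1}}$, a vector of Euclidean norm at most $\sqrt L/\sigma^2\le T$. By \eqref{eq:round},
\[
\|v\|_\Lambda\le\frac{5\sqrt L}{4\sigma},\qquad v^\top S\ge\frac{3\sqrt L}{4\sigma}\|S\|_{\Lambda^{-1}}.
\]
By \eqref{eq:lev}, $|v^\top\phi_i|\le1/4$ for every main sample, so all samples are eligible. Then \eqref{eq:ville} gives $\|S\|_{\Lambda^{-1}}\le6\sigma\sqrt L$. Since $\xi(f)=\Lambda^{-1}(\sigma^2\mu f-S)$ and $\Lambda\succeq\sigma^2I$,
\[
\|\xi(f)\|_\Lambda\le2\sigma\sqrt d+6\sigma\sqrt L\le8\sigma\sqrt L=\rho.
\]
Part (a) is the same argument with $\sigma$ replaced by $1$ and the main samples omitted.\qed

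\subsection{Proof of Lemma~\ref{lem:repair}}
This is the potential argument of \cite{jin2026}, which extends that of \cite{abbasi2011}. Fix a layer and drop its index. Consider an oracle that knows the MDP and maintains $c$, initially zero. Put $q=u-\Lambda^{-1}c$. At the start of each episode, while some $\phi=\phi(s,a)$ with $s\in\cS_h$ has $|\phi^\top q|>\alpha\|\phi\|_{\Lambda^{-1}}$, the oracle applies \eqref{eq:repair} to the first such pair, with $\varsigma=\operatorname{sign}(\phi^\top q)$. This changes $\|q\|_\Lambda^2$ by
\[
-2\alpha|\phi^\top q|/\|\phi\|_{\Lambda^{-1}}+\alpha^2<-\alpha^2,
\]
so the loop ends.

Let $x_i=\sqrt{\omega_i}\phi_i$ and $\varepsilon_i=\sqrt{\omega_i}\bigl(V_{h+1}^\star(s_{i,h+1})-P_hV_{h+1}^\star(s_{i,h},a_{i,h})\bigr)\in[-1,1]$. Then $\Lambda q=\sigma^2v_h^\star-\sum_ix_i\varepsilon_i-c$. When sample $i$ arrives, put $y_i=x_i^\top q$ and $\ell_i=\|x_i\|_{\Lambda^{-1}}^2$. By the Sherman--Morrison formula, $\|q\|_\Lambda^2$ changes by
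\[
\frac{-y_i^2-2y_i\varepsilon_i+\ell_i\varepsilon_i^2}{1+\ell_i}\le D_i+\log(1+\ell_i),\qquad D_i:=\frac{-y_i^2-2y_i\varepsilon_i}{1+\ell_i}.
\]
Hoeffding's lemma gives $\EE[e^{D_i/2}\mid\text{past}]\le1$. By Ville's inequality, with probability at least $1-T^{-3}$ all partial sums of the $D_i$ are at most $6\log T$. The terms $\log(1+\ell_i)$ sum to the growth of $\log\det\Lambda$, which is at most $3d\log T$. Initially $\|q\|_\Lambda^2\le4d$. So, at all times,
\[
\|q\|_\Lambda^2+\alpha^2\cdot(\text{number of repairs so far})\le4d+3d\log T+6\log T\le\Gamma.
\]
The same argument with no repairs gives $\|u\|_\Lambda^2\le\Gamma$. Take a union bound over these $2H\le T$ events. The oracle makes at most $M$ repairs over all layers, and they form the required $e^\star\in\cE$. Admissibility follows from the stopping condition of the loop and $\alpha\ge1$.\qed

\subsection{Proof of Lemma~\ref{lem:survey}}
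Define the true uncertainty by $U_{H+1}^\circ=0$ and $U_h^\circ(s)=\max_a\min\{1,b_h(s,a)+P_hU_{h+1}^\circ(s,a)\}$. Then
\begin{equation}\label{eq:super}
P_hU_{h+1}^\circ(s,a)\le U_h^\circ(s)\quad\text{for every }a.
\end{equation}
Since $G_h$ grows, \eqref{eq:round} shows that $b_h$, and hence $U_h^\circ$, is at most twice its value in any earlier episode.

Consider a regular episode. The two rounded vectors in \eqref{eq:ref} are within $8\sqrt L+\sqrt d+1\le\beta$, in the $G_h$-norm, of $\theta_h+\mu_h\widetilde V_{h+1}$ and $\mu_hU_{h+1}$. The three terms come from Lemma~\ref{lem:noise}(a), the ridge bias of the rewards, and rounding. Thus
\begin{equation}\label{eq:U}
\min\{1,b_h+P_hU_{h+1}\}\le U_h(\cdot,\cdot)\le\min\{1,3b_h+P_hU_{h+1}\},
\end{equation}
and $|\widetilde Q_h-Q_h^\star|\le\min\{1,b_h+P_h|\widetilde V_{h+1}-V_{h+1}^\star|\}$. Backward induction gives
\begin{equation}\label{eq:referr}
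U_h^\circ\le U_h\le3U_h^\circ,\qquad |\widetilde Q_h(s,a)-Q_h^\star(s,a)|\le U_h^\circ(s).
\end{equation}
We read the conclusions of Lemma~\ref{lem:noise}, in the definition of regularity, as holding in this episode and in all earlier ones. Thus \eqref{eq:referr} also holds in the earlier episodes.

\paragraph{The policies in $\Pi$.}
For $\pi\in\Pi$, let $f_h=J_h-V_h^\star$ and $\Delta_h(s)=V_h^\star(s)-Q_h^\star(s,\pi_h(s))$. At a known state, $f_h(s)=-\Delta_h(s)+P_hf_{h+1}(s,\pi_h(s))$. At an unknown state, \eqref{eq:referr} gives $0\le f_h\le\min\{2,4U_h^\circ\}$.

The grid vectors $\rd{v_h^\star}$ approximate $Q_h^\star$ uniformly within $\sqrt d\,T^{-3}\le\min\{\epsilon,1/(2HT)\}$. By \eqref{eq:referr}, their greedy policy belongs to $\Pi$. It has $\Delta_h\le1/(HT)$, and so $f_1\ge-1/T$. This proves the first claim.

For any $\pi\in\Pi$, the defining vectors approximate $Q_h^\star$ within $3\epsilon$ at known states, so $0\le\Delta_h\le6\epsilon$ there. Induction using \eqref{eq:super} yields
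\[
-6H\epsilon\le f_h\le\min\{2,4U_h^\circ\},\qquad\text{hence}\qquad f_h^2\le36H^2\epsilon^2+8U_h^\circ.
\]
In particular $f_h\in\cF$. A main sample $(s,a)$ at layer $h$ had $U_h^\circ(s)\le U_h(s)\le\epsilon$ when it was collected, so now $U_h^\circ(s)\le2\epsilon$. By \eqref{eq:super} and $H^2\epsilon\le1$,
\[
P_h(f_{h+1}^2)(s,a)\le36H^2\epsilon^2+16\epsilon\le52\epsilon\le\sigma^2.
\]
Lemma~\ref{lem:noise}(b) gives the second claim.

\paragraph{The number of surveys.}
A survey starts at a state with $U_h(s)>\epsilon$ and is greedy for $U$. In a regular episode, \eqref{eq:U} shows that the conditional mean of the sum of $3b_h$ over its samples exceeds $\epsilon$. At each layer, the values $\|\phi_{i,h}\|_{G_h^{-1}}^2$ of the survey samples sum to at most $2d\log(1+T)\le\Gamma$. Since $b_h\le2\beta\|\phi\|_{G_h^{-1}}$, the sum of $3b_h$ over all survey samples is at most $6\beta H\sqrt{N\Gamma}$. The expected number of irregular episodes is at most $3/T\le1$. Hence $\EE N\le(6\beta H\sqrt\Gamma/\epsilon)\sqrt{\EE N}+1$, which implies the last claim.\qed

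\subsection{Proof of Lemma~\ref{lem:linear}}
Fix $\pi\in\Pi$ and drop it from the notation. Subtracting the two recursions in \eqref{eq:J} gives
\[
J_h-\widehat J_h=\phi_h^\top\xi_h(J_{h+1})+\phi_h^\top\widehat\mu_h(J_{h+1}-\widehat J_{h+1}).
\]
This is the estimated recursion for the payoffs $\phi_h^\top\xi_h(J_{h+1})$. So, for every $y$,
\begin{equation}\label{eq:sim}
\cJ[y]-\widehat\cJ[y]=\sum_hz_h^\top\xi_h(J_{h+1}).
\end{equation}
Put $Z=\sum_h\|z_h\|_{\Lambda_h^{-1}}$. For a payoff of type (ii) or (iii), \eqref{eq:lev} gives $\|J_h\|_\infty\le\sigma$ for every $h$. By Lemma~\ref{lem:noise}(b) and \eqref{eq:sim},
\begin{equation}\label{eq:small}
|\cJ[y]-\widehat\cJ[y]|\le\rho Z.
\end{equation}

Let $W_k$ be $\cJ[y]$ for the payoff of type (ii) at layer $k$, so that $W=\sum_kW_k$. Let $q$ be admissible. Then $\|q_k\|_2\le\sqrt\Gamma/\sigma\le T$, and $q_k'=\rd{q_k/2}$ satisfies $\|q_k'-q_k/2\|_{\Lambda_k}\le1/T\le\rho$. On $\cS_k$ we therefore have $|\phi_k^\top q_k'|\le w_k$. So the clipping in the payoff $y$ of type (iii) is inactive on $\cS_k$, and $\widehat\cJ[y]=z_k^\top q_k'$. Because of the clipping, $|\cJ[y]|\le W_k$. By \eqref{eq:small},
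\[
|z_k^\top q_k|\le2|z_k^\top q_k'|+2\rho Z\le2W_k+4\rho Z.
\]
Sum over $k$ and use $H\rho\le1/8$ to get $|z^\top q|\le2W+Z/2$.

Apply this with $q_k=\Lambda_k^{-1}z_k/\|z_k\|_{\Lambda_k^{-1}}$, or $q_k=0$ if $z_k=0$. This vector is admissible and $z^\top q=Z$, so $Z\le4W$. Hence $|z^\top q|\le4W$ for every admissible $q$. Summing \eqref{eq:small} over the payoffs of type (ii) gives $|\widehat W-W|\le H\rho Z\le W/2$.

Next, \eqref{eq:sim} for the payoff $y^\pi$ gives
\[
V-\widehat V=\sum_hz_h^\top\bigl(\theta_h-\widehat\theta_h+\xi_h(J_{h+1})\bigr)=z^\top u+\sum_hz_h^\top\xi_h(J_{h+1}-V_{h+1}^\star).
\]
By Lemma~\ref{lem:survey}, the last sum has absolute value at most $\rho Z\le4\rho W$.

Finally, \eqref{eq:lev} and $\beta\ge\sqrt\Gamma$ give $\sqrt\Gamma\,W\le H\sigma/32\le1/32$. Since $\alpha\le2\sqrt\Gamma$, we get $0\le10\alpha\widehat W\le1$. Since $|z^\top u|\le\sqrt\Gamma Z\le1/8$ and $V\in[0,3]$, we get $\widehat V\in[-1,4]$.\qed

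\subsection{Proof of Lemma~\ref{lem:master}}
Fix an episode whose initial state is known, and condition on everything before $\pi_t$ is drawn. Put $D=dH\ge4$ and $\bar\delta^2=\EE_{\pi\sim p}\delta_t(\pi)^2$. From $\Sigma\succeq\gamma\Sigma_\nu$ and $\Sigma\succeq\frac12\EE_{p^0}zz^\top$ we get
\[
\lambda(\pi)\le\frac D\gamma=\frac1{17\eta},\qquad \EE_{p^0}\lambda\le2D.
\]
Fix $\pi$, and let $X=z(\pi)^\top\Sigma^\dagger z(\pi_t)(Y-o(\pi_t))$. We have $|Y-o(\pi_t)|\le4$ and $\EE(z(\pi)^\top\Sigma^\dagger z(\pi_t))^2=\lambda(\pi)$. Given $\pi_t$, the mean of $Y-o(\pi_t)$ is $z(\pi_t)^\top u^\circ+\delta_t(\pi_t)$. Therefore
\begin{equation}\label{eq:X}
\eta|X|\le\frac4{17},\qquad \EE X^2\le16\lambda(\pi),\qquad
|\EE X-z(\pi)^\top u^\circ|\le\bar\delta\sqrt{\lambda(\pi)}\le\eta\lambda(\pi)+\frac{\bar\delta^2}{4\eta}.
\end{equation}

\paragraph{No expert is underestimated by much.}
By \eqref{eq:X} and $e^x\le1+x+x^2$ for $x\le1$,
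\[
\EE e^{\eta(g_t(\pi)-\widehat g(\pi))}\le\exp\bigl(\eta z(\pi)^\top u^\circ-17\eta^2\lambda(\pi)-\eta\EE X+16\eta^2\lambda(\pi)\bigr)\le e^{\bar\delta^2/4}.
\]
The recommendation of a fixed expert is determined before $\pi_t$ is drawn. So for each $e$, the exponential of $\sum_t'[\eta(g_t(\pi_{t,e})-\widehat g_t(\pi_{t,e}))-\bar\delta_t^2/4]$ has mean at most one. Summing over $e$ and applying Jensen's inequality gives
\begin{equation}\label{eq:under}
\eta\,\EE\max_e{\sum_t}'\bigl(g_t(\pi_{t,e})-\widehat g_t(\pi_{t,e})\bigr)\le\log|\cE|+\frac14\EE{\sum_t}'\bar\delta_t^2.
\end{equation}

\paragraph{The total weight grows slowly.}
We have $|\widehat g(\pi)-X|\le8$, so $\eta\widehat g(\pi)\le1$. By \eqref{eq:X},
\[
\EE\widehat g(\pi)\le g_t(\pi)+18\eta\lambda(\pi)+\frac{\bar\delta^2}{4\eta},\qquad \EE\widehat g(\pi)^2\le128+32\lambda(\pi).
\]
Also $\EE_{p^0}g_t\le\EE_pg_t+14\gamma$. The conditional mean of the increment of $\log\sum_e\kappa_e$ is thus at most
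\[
\eta\EE_pg_t+\frac{\bar\delta^2}4+\eta^2(238D+36D+128+64D)\le\eta\EE_pg_t+\frac{\bar\delta^2}4+400\eta^2D.
\]
The quantity $\log\sum_e\kappa_e$ starts at $\log|\cE|$ and ends at no less than $\eta\max_e\sum_t'\widehat g_t(\pi_{t,e})$. Sum the increments, add \eqref{eq:under}, and divide by $\eta$.\qed

\end{document}
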